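\documentclass[12pt,a4paper]{amsart}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\title[Optimal vaccination regions in a fractional SIR model]{The existence and non-existence of an optimal vaccination region in a fractional SIR model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper asks whether there is a best vaccination region of given area in the regional optimal control problem for an SIR model with fractional diffusion $(-\Delta_N)^\sigma$. We assume Lipschitz data and a bounded, positive $C^2$ transmission rate. If $\sigma\le 1/2$, no proper subregion is optimal. If $1/2<\sigma<1$, no optimal region exists when the area is small or nearly full. Both thresholds are sharp: for positive, smooth, non-degenerate initial data and a short horizon, optimal regions exist when $\sigma>1/2$, and they exist for all areas at once when $\sigma=1$. Whenever $\sigma<1$ and there is no optimal region, the least excess cost among regions of perimeter at most $L$ is of exact order $L^{-2\sigma}$. The same method confirms a suggestion of Frank and Lieb on the minimizers of a flocking energy with strongly singular repulsion.
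\end{abstract}

\maketitle

\section{Introduction}

We study the choice of the vaccination region $\omega\subset\Omega$ in the system
\begin{align}
\frac{\partial S}{\partial t}&=-d_1(-\Delta_N)^\sigma S-SI\,\psi(I)-a_1S+b-\chi_\omega(x)u_1S,\label{eq:S}\\
\frac{\partial I}{\partial t}&=-d_2(-\Delta_N)^\sigma I+SI\,\psi(I)-a_2I-u_2I,\label{eq:I}
\end{align}
posed in $Q_T=(0,T)\times\Omega$ with the initial conditions
\begin{equation}\label{eq:IC}
S(0,x)=S_0(x),\qquad I(0,x)=I_0(x).
\end{equation}
Here $S$ and $I$ are the susceptible and infected densities, $u_1(t,x)$ is the vaccination rate, $u_2(t,x)$ is the treatment rate, and $(-\Delta_N)^\sigma$, $0<\sigma\le1$, is a spectral power of the Neumann Laplacian.

Regional vaccination with classical diffusion was considered by Laaroussi and Rachik \cite{LR}. Ahmad \cite{Ahmad} introduced the fractional problem \eqref{eq:S}--\eqref{eq:IC}, derived formulas for the optimal rates when $\omega$ is given, and compared two choices of $\omega$ numerically. A planner who can serve only a given area must also choose $\omega$. It is therefore natural to ask whether a best choice exists, and whether the answer depends on $\sigma$.

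The design of control regions has been studied in other settings. Ani\c{t}a et al.\ \cite{AACM} optimized the region in population models with classical diffusion, with a charge on the length of its boundary. H\'ebrard and Henrot \cite{HH} showed that an optimal damping region for a string need not exist. Mazari \cite{Mazari} proved that the optimizers are characteristic functions in a class of bilinear parabolic problems. Privat, Tr\'elat and Zuazua \cite{PTZ} proved that optimal sensor regions exist for linear parabolic equations with random initial data. They included fractional diffusion, and found that the order affects the complexity of the region.

The results closest to ours concern stationary problems. Fern\'andez Bonder, Cheng and Mikayelyan \cite{FCM} found that the minimizer of a fractional rearrangement problem is not a characteristic function. Allen, Lindgren and Petrosyan \cite{ALP} proved that the two phases of a fractional obstacle problem with constant coefficients separate when $\sigma\le1/2$. For the flocking energy of Burchard, Choksi and Topaloglu \cite{BCT}, with repulsion $|x|^{2\sigma-n}$, Frank and Lieb \cite{FL} showed that balls are never critical when $\sigma\le1/2$. They suggested that in this range minimizers are never characteristic functions \cite[Remarks 2(3)]{FL}. Thus the value $1/2$ is already visible in \cite{ALP,FL}.

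To our knowledge, the existence of an optimal region has not been examined for a fractional epidemic model. Our approach has two ingredients. We show that the marginal value of vaccinating at a point solves a stationary fractional equation, although the problem is nonlinear and time-dependent. We then deduce from this equation that the characteristic function of an optimal region, assumed only to be measurable, belongs to $H^{1-\sigma}$.

\subsection*{Model assumptions}
The following conditions hold throughout.
\begin{enumerate}
\item $\Omega\subset\R^n$, $n\ge1$, is a bounded connected open set with smooth boundary, or a rectangular box. We refer to Lebesgue measure as area.
\item The constants $d_1,d_2,\rho,\sigma_1,\sigma_2,U_1,U_2,T$ are positive. The functions $a_1,a_2,b$ are positive and Lipschitz on $\overline\Omega$.
\item $\psi\in C^2([0,\infty))$ is positive and bounded. We write $g(I)=I\psi(I)$.
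\item $S_0,I_0$ are nonnegative and Lipschitz on $\overline\Omega$, and $I_0\not\equiv0$.
\end{enumerate}
As in \cite{Ahmad}, the controls belong to
\[
U_{ad}=\{u\in L^\infty(Q_T)^2:\ 0\le u_1\le U_1,\ 0\le u_2\le U_2\},
\]
and the objective functional is
\begin{equation}\label{eq:J}
J(\chi_\omega,u)=\frac12\int_{Q_T}\big(\rho I^2+\sigma_1\chi_\omega u_1^2+\sigma_2u_2^2\big)\,dx\,dt .
\end{equation}
For measurable $\omega\subset\Omega$ and $0<m<|\Omega|$, set
\[
V(\omega)=\inf_{u\in U_{ad}}J(\chi_\omega,u),\qquad V_m=\inf_{|\omega|=m}V(\omega).
\]
An \emph{optimal region of area $m$} is a set that attains the second infimum. Under (1)--(4) we prove the following.
\begin{itemize}
\item If $\sigma\le1/2$, there is no optimal region for any $m\in(0,|\Omega|)$. If $1/2<\sigma<1$, there is none for $m$ near $0$ or $|\Omega|$ (Theorem \ref{thm:non}).
\item Let the initial data be positive, of class $C^2$ and compatible with the boundary condition, and let $T$ be small. Under non-degeneracy conditions on $S_0I_0^2\psi(I_0)$, optimal regions exist when $\sigma>1/2$, and they exist for every $m$ when $\sigma=1$ (Theorem \ref{thm:ex}).
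\item If $\sigma<1$ and there is no optimal region of area $m$, then the least value of $V(\omega)-V_m$ among regions of area $m$ and perimeter at most $L$ is of exact order $L^{-2\sigma}$ as $L\to\infty$ (Theorem \ref{thm:per}).
\end{itemize}

Section \ref{sec:pre} collects linear estimates. Section \ref{sec:rel} introduces the relaxed problem, and Section \ref{sec:opt} derives its optimality conditions. Non-existence is proved in Section \ref{sec:non}, together with the statement suggested by Frank and Lieb, of which we know no earlier proof. Section \ref{sec:ex} treats existence, and Section \ref{sec:per} treats the perimeter.

\section{Preliminaries}\label{sec:pre}

Let $0=\lambda_0<\lambda_1\le\cdots$ be the Neumann eigenvalues of $-\Delta$, with orthonormal eigenfunctions $e_k$. We write $\la\cdot,\cdot\ra$ for the scalar product of $L^2(\Omega)$, and set
\[
f_k=\la f,e_k\ra,\qquad Af=(-\Delta_N)^\sigma f=\sum_k\lambda_k^\sigma f_ke_k,\qquad \|f\|_r^2=\sum_k(1+\lambda_k)^rf_k^2 .
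\]
By interpolation, $\|\cdot\|_r$ is equivalent to the usual norm of $H^r(\Omega)$ for $0\le r\le1$, and $D(A)\subset H^{2\sigma}(\Omega)$. The norm of $L^\infty(\Omega)$ is denoted by $|f|_0$, and that of $C^{0,\beta}(\overline\Omega)$, $0<\beta\le1$, by $|f|_\beta$. For functions on $Q_T$ we put
\[
[F]=\sup_{t\ne t'}|t-t'|^{-1/2}\,|F(t)-F(t')|_0 .
\]
The positive constants $c,C$ may depend on the data, but never on the region or on the controls. When $\sigma<1$ we fix exponents $\gamma,\alpha$ with
\begin{equation}\label{eq:exp}
\sigma<\gamma<\min(1,2\sigma),\qquad 0<\alpha<\min(\sigma/2,\gamma-\sigma).
\end{equation}
When $\sigma=1$ we take $\gamma=1$. In both cases, multiplication by a function in $C^{0,\gamma}(\overline\Omega)$ is bounded for $\|\cdot\|_\sigma$, as the Gagliardo seminorm or the product rule shows. By duality it is also bounded for $\|\cdot\|_{-\sigma}$.

Let $P_s=e^{s\Delta_N}$. Its kernel $k_s(x,y)$ is symmetric, is positive on $\overline\Omega\times\overline\Omega$, and has integral one in $y$. We use the classical bounds
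\begin{equation}\label{eq:gauss}
k_s+\sqrt s\,|\nabla_xk_s|+s|\partial_sk_s|\le Cs^{-n/2}e^{-|x-y|^2/(Cs)},\qquad 0<s\le1 .
\end{equation}
See \cite{GM}; on a box they follow by reflection. Since $\partial_sk_s$ decays exponentially as $s\to\infty$, we get
\begin{equation}\label{eq:mom}
\int_\Omega\big(k_s+s|\partial_sk_s|\big)|x-y|^\beta\,dy\le C\min(1,s)^{\beta/2},\qquad s>0,\quad 0\le\beta\le2 .
\end{equation}

\begin{lemma}\label{lem:semi}
Let $E_t=e^{-tA}$ and $0\le\beta\le1$. For all $t>0$,
\begin{gather}
|P_tf|_\beta+|E_tf|_\beta\le C|f|_\beta,\qquad |E_tf|_\beta\le C(1+t^{-\beta/(2\sigma)})|f|_0,\label{eq:E1}\\
t|AE_tf|_0\le C|f|_0,\qquad |E_tf-f|_0+t|AE_tf|_0\le C\sqrt t\,|f|_1 .\label{eq:E2}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:gauss}, $|P_sf-f|_0+\sqrt s\,|\nabla P_sf|_0\le Cs^{\beta/2}|f|_\beta$ for $s\le1$. Together with \eqref{eq:mom}, this proves the lemma for $\sigma=1$.

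For $\sigma<1$, the operator $E_t$ is the expectation of $P_{t^{1/\sigma}\xi}$, where $\xi$ is a positive $\sigma$-stable random variable. All real moments of $\xi$ of order less than $\sigma$ are finite. This gives \eqref{eq:E1}. Since $\min(1,s)^{1/2}\le s^{\sigma/2}$, it also gives the bound for $E_tf-f$. The first inequality in \eqref{eq:E2} is the analyticity estimate for subordinated semigroups \cite[IX.11]{Yosida}. Finally,
\[
|AE_tf-AE_{2t}f|_0=|AE_t(f-E_tf)|_0\le Ct^{-1/2}|f|_1,
\]
and we sum this inequality over the times $2^jt$, $j\ge0$.
\end{proof}

For $d\in\{d_1,d_2\}$, write $KF(t)=\int_0^tE_{d(t-r)}F(r)\,dr$.

\begin{lemma}\label{lem:lin}
Let $y=E_{dt}y_0+KF$, where $y_0$ is Lipschitz and $F\in L^\infty(Q_T)$.
\begin{enumerate}
\item[(i)] If $0\le\beta\le1$ and $\beta<2\sigma$, then $\sup_t|y(t)|_\beta+[y]\le C(|y_0|_1+\|F\|_\infty)$.
\item[(ii)] If $[F]<\infty$, then $y(t)\in D(A)$ for $t>0$, and for $0\le\beta\le\sigma/2$,
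\begin{align*}
|AKF(t)|_0&\le C\big(\|F\|_\infty+\sqrt T\,[F]\big),\\
|\partial_ty(t)|_\beta&\le Ct^{-3/4}\big(|y_0|_1+\|F\|_\infty+[F]\big).
\end{align*}
\end{enumerate}
The constants stay bounded as $T\to0$.
\end{lemma}

\begin{proof}
Part (i) follows from Lemma \ref{lem:semi}, because $E_{r+h}-E_r$ has norm at most $C\min(1,h/r)\le C\sqrt{h/r}$ on $L^\infty$.

In (ii), $y$ is a classical solution in $L^2(\Omega)$ of $\partial_ty+dAy=F$ \cite[Section 4.3]{Pazy}. With $N(t)=\int_0^tdAE_{d(t-r)}(F(r)-F(t))\,dr$, we have
\[
dAKF(t)=(1-E_{dt})F(t)+N(t),\qquad \partial_ty=-dAE_{dt}y_0+E_{dt}F(t)-N(t).
\]
The first estimate follows from \eqref{eq:E2}. For the second we also use $|E_rf|_\beta\le Cr^{-1/4}|f|_0$ for bounded $r$, and $AE_r=E_{r/2}AE_{r/2}$.
\end{proof}

We also recall a result of Bourgain, Brezis and Mironescu.

\begin{lemma}[see \cite{Brezis}]\label{lem:BBM}
Let $\mathcal O\subset\R^n$ be open and connected. If $f$ is measurable and $\int_{\mathcal O}\int_{\mathcal O}|f(x)-f(y)|\,|x-y|^{-n-1}dx\,dy<\infty$, then $f$ is constant. In particular, a characteristic function in $H^{1/2}(\mathcal O)$ is constant.
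\end{lemma}

\section{Existence of a relaxed optimal solution}\label{sec:rel}

Following the usual relaxation procedure \cite[Chapter 7]{HP}, we replace $\chi_\omega$ in \eqref{eq:S} and \eqref{eq:J} by a measurable function $\theta:\Omega\to[0,1]$, called a \emph{coverage}. This defines $J(\theta,u)$ and $V(\theta)$. Let $\Theta_m$ be the set of coverages with integral $m$. It is convex and weakly compact in $L^2(\Omega)$, and the characteristic functions that it contains are weakly dense in it.

The adjoint system of a pair $(\theta,u)$ is
\begin{equation}\label{eq:adj}
\begin{cases}
-\partial_tp+d_1Ap=g(I)q-(a_1+g(I))p-\theta u_1p,\\
-\partial_tq+d_2Aq=\rho I+Sg'(I)(q-p)-(a_2+u_2)q,\\
p(T)=q(T)=0 .
\end{cases}
\end{equation}
We write $\tau=T-t$ and $z=Sp$. When $K$ is applied to \eqref{eq:adj}, it acts in the variable $\tau$.

\begin{lemma}\label{lem:state}
For every coverage $\theta$ and every $u\in U_{ad}$, the state and adjoint systems have unique bounded strong solutions, and $S,I\ge0$. If $0\le\beta\le1$ and $\beta<2\sigma$, then
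\begin{equation}\label{eq:apriori}
\sup_t|y(t)|_\beta+[y]\le C\quad(y=S,I,p,q),\qquad |q|\le C\tau,\qquad |p|\le C\tau^2,
\end{equation}
with constants that stay bounded as $T\to0$. Moreover, there is $\tau_0>0$, independent of $(\theta,u)$, such that
\begin{equation}\label{eq:zpos}
z\ge c\tau^2\quad\text{on }\overline\Omega\quad\text{for }0\le\tau\le\tau_0 .
\end{equation}
If $\min I_0>0$, then $z\ge0$ on all of $Q_T$ for $T$ below a bound independent of $(\theta,u)$.
\end{lemma}

\begin{proof}
Extend $\psi$ to a $C^2$ function on $\R$. The contraction principle in $L^\infty$ gives a unique local mild solution. Each state equation can be read as a linear equation for its own unknown, with a bounded potential and a nonnegative source. Hence $S,I\ge0$, and by comparison
\[
S\le\overline S:=|S_0|_0+T|b|_0,\qquad I\le|I_0|_0\exp(T\overline S\sup\psi).
\]
The solution is therefore global. The adjoint system is linear with bounded coefficients. Gronwall's lemma gives $|p|+|q|\le C\tau$, and the first equation of \eqref{eq:adj} then gives $|p|\le C\tau^2$. Lemma \ref{lem:lin}(i) completes \eqref{eq:apriori}. By $L^2$ maximal regularity, all four functions lie in $H^1(0,T;L^2)\cap L^2(0,T;D(A))$.

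Comparison also gives $S\ge e^{-CT}t\min b$ and $I\ge e^{-CT}E_{d_2t}I_0$. Thus $S,I,g(I)\ge c$ for $t\ge T/2$. For small $\tau$, the right-hand side of the equation for $q$ is at least $c-C\tau$, so $q\ge c\tau$. The right-hand side of the equation for $p$ is then at least $c\tau-C\tau^2$, so $p\ge c\tau^2$. This proves \eqref{eq:zpos}. If $\min I_0>0$, then $I\ge c$ on $Q_T$ uniformly for $T\le1$, and the same argument gives $p\ge c\tau^2$ on $Q_T$ for small $T$.
\end{proof}

\begin{theorem}\label{thm:rel}
The infimum defining $V(\theta)$ is attained, and $V$ is continuous for weak $L^2$ convergence of coverages. Consequently $V_m=\min_{\Theta_m}V$.
\end{theorem}

\begin{proof}
Let $\theta_j\rightharpoonup\theta$ and $u^j\in U_{ad}$. Along a subsequence, $u_2^j\rightharpoonup u_2$ and $\theta_ju_1^j\rightharpoonup v$ with $0\le v\le U_1\theta$. Hence $v=\theta u_1$ with $u=(u_1,u_2)\in U_{ad}$. By \eqref{eq:apriori} and the Arzel\`a--Ascoli theorem, the states converge uniformly along a further subsequence. Passing to the limit in Duhamel's formula shows that the limit is the state of $(\theta,u)$. Since
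\[
\theta_j(u_1^j)^2\ge2\theta_ju_1^ju_1-\theta_ju_1^2\rightharpoonup\theta u_1^2,
\]
we obtain $J(\theta,u)\le\liminf J(\theta_j,u^j)$. This proves lower semicontinuity and, on taking $\theta_j=\theta$, attainment. For a fixed $u$, the same convergence of the states gives $J(\theta_j,u)\to J(\theta,u)$, so $V$ is also upper semicontinuous. The last assertion follows from compactness and density.
\end{proof}

\section{Necessary optimality condition}\label{sec:opt}

Define
\[
h(r)=\max_{0\le v\le U_1}\Big(rv-\frac{\sigma_1}2v^2\Big),\qquad\text{so that}\qquad h'(r)=\min\Big(U_1,\frac{r_+}{\sigma_1}\Big).
\]
Given a coverage $\theta$ and a control $u$ that attains $V(\theta)$, we call
\[
\Phi(x)=\int_0^Th(z(t,x))\,dt
\]
a \emph{switching function} of $\theta$. The control $u$ is not assumed to be unique, and what follows holds for each choice.

\begin{theorem}\label{thm:opt}
Let $u$ attain $V(\theta)$. After changing $u_1$ on $\{\theta=0\}$, where it has no effect, we have
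\begin{equation}\label{eq:feedback}
u_1=h'(z),\qquad u_2=\min\big(U_2,(Iq)_+/\sigma_2\big).
\end{equation}
For every coverage $\tilde\theta$,
\begin{equation}\label{eq:semiconc}
V(\tilde\theta)\le V(\theta)-\la\Phi,\tilde\theta-\theta\ra+C\|\tilde\theta-\theta\|_{-\sigma}^2 .
\end{equation}
If $\theta$ minimizes $V$ on $\Theta_m$, then it maximizes $\la\Phi,\cdot\ra$ on $\Theta_m$. Equivalently, for some $\mu\in\R$,
\begin{equation}\label{eq:bath}
\chi_{\{\Phi>\mu\}}\le\theta\le\chi_{\{\Phi\ge\mu\}}\quad\text{a.e.}
\end{equation}
\end{theorem}

For $\theta=\chi_\omega$, \eqref{eq:feedback} is the characterization given in \cite{Ahmad}. From now on, optimal controls are always taken in the form \eqref{eq:feedback}.

\begin{proof}
Let $(\tilde S,\tilde I)$ be the state of another pair $(\tilde\theta,\tilde u)$. Put $v=\theta u_1$, and write $\delta S=\tilde S-S$, and similarly $\delta I,\delta v,\delta u_2,\delta\theta$. Then
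\begin{align*}
(\partial_t+d_1A+a_1+v)\delta S+g(I)\delta S+Sg'(I)\delta I&=-\tilde S\,\delta v-R,\\
(\partial_t+d_2A+a_2+u_2)\delta I-g(I)\delta S-Sg'(I)\delta I&=-\tilde I\,\delta u_2+R,
\end{align*}
where $|R|\le C(|\delta S|^2+|\delta I|^2)\le C(|\delta S|+|\delta I|)$. Testing with $(\delta S,\delta I)$ and using Gronwall's lemma gives
\begin{equation}\label{eq:energy}
\int_0^T\big(\|\delta S\|_\sigma^2+\|\delta I\|_0^2\big)dt\le C\int_0^T\big(\|\tilde S\,\delta v\|_{-\sigma}^2+\|\delta u_2\|_0^2\big)dt .
\end{equation}
Testing with $(p,q)$ gives
\begin{equation}\label{eq:dual}
\begin{split}
\frac\rho2\int_{Q_T}(\tilde I^2-I^2)={}&-\int_{Q_T}(z\,\delta v+Iq\,\delta u_2)\\
&+\int_{Q_T}\Big((q-p)R+\frac\rho2|\delta I|^2-p\,\delta v\,\delta S\Big).
\end{split}
\end{equation}

First take $\tilde\theta=\theta$. By \eqref{eq:energy}, the last integral is $O(\|\tilde u-u\|_{L^2(Q_T)}^2)$. The gradient of $J(\theta,\cdot)$ at $u$ is therefore $(\theta(\sigma_1u_1-z),\sigma_2u_2-Iq)$, and minimality on $U_{ad}$ gives \eqref{eq:feedback}. In particular, $|u_1(t)|_\gamma\le C$.

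Next take $\tilde u=u$, so that $\delta v=u_1\delta\theta$. The functions $u_1\tilde S$ and $u_1p$ are bounded in $C^{0,\gamma}$, so they are multipliers for $\|\cdot\|_{-\sigma}$. By \eqref{eq:energy}, the last integral in \eqref{eq:dual} is $O(\|\delta\theta\|_{-\sigma}^2)$. Adding the change in the vaccination cost and using $zu_1-\sigma_1u_1^2/2=h(z)$, we obtain \eqref{eq:semiconc}.

For a minimizer, apply \eqref{eq:semiconc} along segments in $\Theta_m$. The equivalence with \eqref{eq:bath} is the bathtub principle.
\end{proof}

The next result shows how the coverage acts on its own switching function. The point is that $\theta$ does not depend on time. For this reason $\partial_tS$ and $\partial_tp$ are H\"older continuous in $x$, however irregular $\theta$ is.

\begin{theorem}\label{thm:eq}
Let $\sigma<1$. Every switching function of every coverage $\theta$ belongs to $D(A)$ and satisfies
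\begin{equation}\label{eq:Phi}
A\Phi=f-w\theta,\qquad\text{where}\quad |f|_\alpha+|w|_\alpha\le C,\quad w\ge w_0>0 .
\end{equation}
The constants $C$ and $w_0$ depend only on the data.
\end{theorem}

\begin{proof}
\textbf{Step 1.} By \eqref{eq:apriori} and \eqref{eq:feedback}, the reaction terms $F$ in the equations for $S$ and $p$ satisfy $\|F\|_\infty+[F]\le C$. Lemma \ref{lem:lin}(ii) shows that $S(t),p(t)\in D(A)$ for $0<t<T$, and that
\begin{equation}\label{eq:timeder}
|\partial_tS|_\alpha\le Ct^{-3/4},\qquad|\partial_tp|_\alpha\le C(T-t)^{-3/4}.
\end{equation}

\textbf{Step 2.} Fix $t\in(0,T)$, and put $Y=(S,p)$ and $H(Y)=h(Sp)$. The gradient of $H$ is locally Lipschitz, and $\nabla H(Y)=u_1(p,S)$. We have
\begin{equation}\label{eq:chain}
(1-P_s)H(Y)=\nabla H(Y)\cdot(1-P_s)Y-R_s,
\end{equation}
where
\[
R_s(x)=\int_\Omega k_s(x,y)\Big(H(Y(y))-H(Y(x))-\nabla H(Y(x))\cdot\big(Y(y)-Y(x)\big)\Big)dy .
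\]
The bracket is $O(|x-y|^{2\gamma})$, so $|R_s|_0\le C\min(1,s)^\gamma$ by \eqref{eq:mom}. The other terms of \eqref{eq:chain} are bounded in $C^{0,\gamma}$, so $|R_s|_\gamma\le C$. Interpolation gives $|R_s|_\alpha\le C\min(1,s)^{\gamma-\alpha}$. Since $\gamma-\alpha>\sigma$, the function
\[
\mathcal R=c_\sigma\int_0^\infty R_s\,s^{-1-\sigma}ds,\qquad c_\sigma=\frac{\sigma}{\Gamma(1-\sigma)},
\]
satisfies $|\mathcal R|_\alpha\le C$.

Recall that $\lambda^\sigma=c_\sigma\int_0^\infty(1-e^{-s\lambda})s^{-1-\sigma}ds$. Integrate \eqref{eq:chain} against $c_\sigma s^{-1-\sigma}ds$ over $(\eps,\infty)$. The right-hand side converges in $L^2$ as $\eps\to0$. Hence $H(Y)\in D(A)$ and
\[
Ah(z)=u_1(pAS+SAp)-\mathcal R .
\]

\textbf{Step 3.} Substituting the equations for $S$ and $p$, we find
\begin{align*}
d_1Ah(z)={}&u_1\Big(S\partial_tp-p\,\partial_tS+bp+Sg(I)q-2\big(a_1+g(I)\big)z\Big)-d_1\mathcal R\\
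&-2\theta u_1^2z .
\end{align*}
By \eqref{eq:apriori} and \eqref{eq:timeder}, the $C^{0,\alpha}$ norm of the first line is bounded by a fixed integrable function of $t$. Since $A$ is closed, integration in time gives \eqref{eq:Phi} with
\[
w=\frac2{d_1}\int_0^Th'(z)^2z\,dt .
\]
The integrand is nonnegative, because $h'$ vanishes on $(-\infty,0]$. Therefore \eqref{eq:zpos} gives $w\ge w_0>0$.
\end{proof}

\section{The non-existence of an optimal region}\label{sec:non}

For a characteristic function, \eqref{eq:bath} and \eqref{eq:Phi} work against each other. The first requires $\Phi$ to be larger on $\omega$ than elsewhere, while the second places a sink on $\omega$. The following lemma measures this conflict. We also state it on $\R^n$, where $A=(-\Delta)^\sigma$ and $P_s$ is the usual heat semigroup.

\begin{lemma}\label{lem:rigid}
Let $0<\sigma<1$, let $\mathcal O$ be $\Omega$ or $\R^n$, and let $\omega\subset\mathcal O$ have finite measure. Write $\chi=\chi_\omega$ and $\omega^c=\mathcal O\setminus\omega$. Suppose that $\Phi\in D(A)$ satisfies
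\begin{equation}\label{eq:order}
A\Phi=f-w\chi,\qquad\Phi(x)\ge\Phi(y)\quad\text{for a.e. }(x,y)\in\omega\times\omega^c .
\end{equation}
Suppose also that $w$ is bounded, $w\ge w_0>0$, $|f|\le M$, and $|f(x)-f(y)|\le w_0/2$ whenever $|x-y|\le r_0$, where $r_0>0$. Then $\chi\in H^{1-\sigma}(\mathcal O)$ and
\begin{equation}\label{eq:rigid}
\big\|(-\Delta)^{(1-\sigma)/2}\chi\big\|_{L^2}^2\le C\min(|\omega|,|\omega^c|),
\end{equation}
where $C$ depends only on $\mathcal O$, $M/w_0$ and $r_0$. On $\Omega$, the Laplacian is $\Delta_N$.
\end{lemma}

\begin{proof}
For every $F\in L^2(\mathcal O)$, the symmetry and normalization of $k_s$ give
\[
\la F,(1-P_s)\chi\ra=\int_\omega\int_{\omega^c}k_s(x,y)\big(F(x)-F(y)\big)\,dy\,dx .
\]
Taking $F=\Phi$, we obtain
\begin{equation}\label{eq:r1}
\la\Phi,(1-P_s)\chi\ra\ge0 .
\end{equation}
For $F=A\Phi$, the difference under the integral is
\[
f(x)-f(y)-w(x)\le-\frac{w_0}2+2M\,\mathbf 1_{\{|x-y|>r_0\}} .
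\]
The mass of $k_s(x,\cdot)$ outside $B(x,r_0)$ is at most $C\min(1,s)$. Hence
\begin{equation}\label{eq:r2}
\la A\Phi,(1-P_s)\chi\ra\le-\frac{w_0}2\la\chi,(1-P_s)\chi\ra+CM\min(1,s)\min(|\omega|,|\omega^c|).
\end{equation}

We now integrate \eqref{eq:r1} and \eqref{eq:r2} against two different positive measures, chosen so that the left-hand sides become equal. For $\eps>0$, let
\[
\varphi_\eps(\lambda)=\Big(\frac\lambda{1+\eps\lambda}\Big)^{1-\sigma},\qquad
\tilde\varphi_\eps(\lambda)=\lambda^\sigma\varphi_\eps(\lambda)=\lambda(1+\eps\lambda)^{\sigma-1}.
\]
Both are Bernstein functions, that is, nonnegative functions with completely monotone derivative. Indeed, the first is a composition of two Bernstein functions, and
\[
\tilde\varphi_\eps'(\lambda)=\sigma(1+\eps\lambda)^{\sigma-1}+(1-\sigma)(1+\eps\lambda)^{\sigma-2}.
\]
Both vanish at $0$ and are $o(\lambda)$ at infinity. By the L\'evy--Khintchine representation \cite[Theorem 3.2]{SSV}, there are positive measures $\nu_\eps,\tilde\nu_\eps$ on $(0,\infty)$ such that
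\[
\varphi_\eps(\lambda)=\int(1-e^{-s\lambda})\,\nu_\eps(ds),\qquad
\tilde\varphi_\eps(\lambda)=\int(1-e^{-s\lambda})\,\tilde\nu_\eps(ds).
\]
Moreover, $\int\min(1,s)\,\nu_\eps(ds)\le2\varphi_\eps(1)\le2$.

Since $\Phi\in D(A)$ and $\varphi_\eps$ is bounded, the spectral theorem, Fubini's theorem and \eqref{eq:r1} give
\[
\int\la A\Phi,(1-P_s)\chi\ra\,\nu_\eps(ds)=\la A\Phi,\varphi_\eps(-\Delta)\chi\ra=\int\la\Phi,(1-P_s)\chi\ra\,\tilde\nu_\eps(ds)\ge0 .
\]
Integrating \eqref{eq:r2} against $\nu_\eps$, we conclude that
\[
\la\chi,\varphi_\eps(-\Delta)\chi\ra\le C\min(|\omega|,|\omega^c|).
\]
As $\eps\downarrow0$ we have $\varphi_\eps(\lambda)\uparrow\lambda^{1-\sigma}$, and \eqref{eq:rigid} follows by monotone convergence.
\end{proof}

\begin{theorem}\label{thm:non}
Assume (1)--(4).
\begin{enumerate}
\item[(i)] Let $0<\sigma\le1/2$. For every measurable $\omega$ with $0<|\omega|<|\Omega|$ and every $\delta>0$, there is a set $\omega'$ with
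\[
|\omega'|=|\omega|,\qquad|\omega'\setminus\omega|<\delta,\qquad V(\omega')<V(\omega).
\]
In particular, there is no optimal region of any area $m\in(0,|\Omega|)$.
\item[(ii)] Let $1/2<\sigma<1$. There is $m_0>0$, depending on the data, such that no optimal region of area $m$ exists when $0<m<m_0$ or $|\Omega|-m_0<m<|\Omega|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\chi=\chi_\omega$ and $m=|\omega|$, and let $\Phi$ be a switching function of $\chi$. If $\chi$ satisfies \eqref{eq:bath}, then Theorem \ref{thm:eq} shows that Lemma \ref{lem:rigid} applies, with constants that depend only on the data.

(i) In this case \eqref{eq:bath} would give $\chi\in H^{1-\sigma}(\Omega)\subset H^{1/2}(\Omega)$, contrary to Lemma \ref{lem:BBM}. Hence there is $\theta\in\Theta_m$ with $\la\Phi,\theta-\chi\ra>0$. By \eqref{eq:semiconc}, the coverage $\theta_\eps=\chi+\eps(\theta-\chi)$ satisfies $V(\theta_\eps)<V(\omega)$ for all small $\eps>0$. Fix such an $\eps<\delta/m$, and choose sets $\omega_j$ of area $m$ with $\chi_{\omega_j}\rightharpoonup\theta_\eps$. Then $V(\omega_j)\to V(\theta_\eps)$ and $|\omega_j\setminus\omega|\to\eps\int_{\omega^c}\theta<\delta$. We take $\omega'=\omega_j$ with $j$ large.

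(ii) Let $\omega$ be optimal, so that \eqref{eq:rigid} holds. For $0<s\le1$, \eqref{eq:gauss} and the inequality $1-e^{-s\lambda}\le(s\lambda)^{1-\sigma}$ give
\[
m-Cs^{-n/2}m^2\le\la\chi,(1-P_s)\chi\ra\le Cs^{1-\sigma}m .
\]
Fixing $s$ with $Cs^{1-\sigma}\le1/2$, we get $m\ge m_0$. The middle term does not change when $\chi$ is replaced by $1-\chi$, so the same argument gives $|\Omega|-m\ge m_0$.
\end{proof}

Lemma \ref{lem:rigid} also yields the statement suggested in \cite[Remarks 2(3)]{FL}, including the endpoint $\sigma=1/2$.

\begin{theorem}\label{thm:FL}
Let $a>0$, $m>0$, $0<\sigma\le1/2$ and $2\sigma<n$. No minimizer of
\[
\iint_{\R^n\times\R^n}\theta(x)\big(|x-y|^a+|x-y|^{2\sigma-n}\big)\theta(y)\,dx\,dy
\]
among functions with $0\le\theta\le1$ and $\int\theta=m$ is a characteristic function.
\end{theorem}

\begin{proof}
Suppose that $\chi_\omega$ is a minimizer. Put $N_1=|x|^a*\chi_\omega$ and $N_2=|x|^{2\sigma-n}*\chi_\omega$. The Euler--Lagrange conditions \cite[Lemma 4.2]{BCT} state that, for some $\mu$, we have $N_1+N_2\le\mu$ a.e.\ on $\omega$ and $N_1+N_2\ge\mu$ a.e.\ on $\omega^c$. Since $N_1\to\infty$ at infinity, $\omega$ is contained, up to a null set, in the bounded set $\{N_1\le\mu\}$. The gradient of $|x|^a$ has a H\"older modulus of continuity in $L^1_{\rm loc}$, so $N_1\in C^{1,\beta}_{\rm loc}$ for some $\beta>0$.

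Let $\zeta$ be smooth and nondecreasing, with $\zeta(r)=r$ for $r\le\mu$ and $\zeta(r)=\mu+1$ for large $r$. Let $\eta\in C_c^\infty(\R^n;[0,1])$ equal one near $\{N_1\le\mu\}$. Define
\[
\Phi=\mu+1-\zeta(N_1)-\eta N_2 .
\]
Then $\Phi$ is bounded and compactly supported, $\Phi\ge1$ a.e.\ on $\omega$, and $\Phi\le1$ a.e.\ on $\omega^c$.

The function $\Phi+N_2=\mu+1-\zeta(N_1)+(1-\eta)N_2$ is bounded in $C^{1,\beta}(\R^n)$. As $2\sigma\le1$, the function $f=(-\Delta)^\sigma(\Phi+N_2)$ is bounded and uniformly continuous. Since $N_2$ is a Riesz potential, $(-\Delta)^\sigma\Phi=f-w\chi_\omega$ with a constant $w>0$. This function is bounded, and it is $O(|x|^{-n-2\sigma})$ because $\Phi$ has compact support. Hence $\Phi\in D(A)$. Lemma \ref{lem:rigid} gives $\chi_\omega\in H^{1/2}(\R^n)$, which contradicts Lemma \ref{lem:BBM}.
\end{proof}

\section{The existence of an optimal region}\label{sec:ex}

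We now show that part (i) of Theorem \ref{thm:non} fails for every $\sigma>1/2$, and that part (ii) fails for $\sigma=1$.

\begin{theorem}\label{thm:ex}
Assume (1)--(4). Suppose in addition that $S_0,I_0\in C^2(\overline\Omega)$ are positive on $\overline\Omega$ and have zero normal derivative. Put $W=S_0I_0^2\psi(I_0)$.
\begin{enumerate}
\item[(i)] Let $1/2<\sigma\le1$. Let $\min W<\ell<\max W$, suppose that $\nabla W\ne0$ on $\{W=\ell\}\subset\overline\Omega$, and put $m=|\{W>\ell\}|$. Then, for all sufficiently small $T$, an optimal region of area $m$ exists.
\item[(ii)] Let $\sigma=1$, and suppose that $|\nabla W|+|\Delta W|>0$ on $\overline\Omega$. Then there is $T_0>0$ such that, for $T\le T_0$, an optimal region of area $m$ exists for every $m\in(0,|\Omega|)$.
\end{enumerate}
In both cases, every minimizer of $V$ on $\Theta_m$ is a characteristic function.
\end{theorem}

For example, on the unit square take $I_0$ constant and $S_0=2+\cos\pi x_1$. The condition on $W$ in (i) then holds for each $m\in(0,1)$, and so does the condition in (ii).

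\begin{proof}
Let $X=C^{0,1}(\overline\Omega)$ if $\sigma<1$. If $\sigma=1$, let
\[
X=\{y\in D(\Delta_N):\ y,\Delta y\in L^\infty\},\qquad\|y\|_X=|y|_0+|\Delta y|_0 .
\]
This space embeds in $C^{0,1}(\overline\Omega)$, by \eqref{eq:gauss} and the identity $y=P_1y-\int_0^1P_s\Delta y\,ds$. In both cases, the product and chain rules show that multiplication and $y\mapsto g(y)$ are continuous in $X$. We shall prove that
\begin{equation}\label{eq:limit}
\Psi:=40\,\sigma_1\rho^{-2}T^{-5}\,\Phi\longrightarrow W^2\quad\text{in }X\quad\text{as }T\to0,
\end{equation}
uniformly over all coverages and their switching functions. All estimates below are uniform in these choices and in $t\in[0,T]$, with $T\le1$.

\textbf{Step 1.} Lemmas \ref{lem:semi} and \ref{lem:lin} give the three bounds
\begin{equation}\label{eq:K}
\|KF(t)\|_X\le C\min\Big(T\sup_r\|F(r)\|_X,\ \ \sqrt T\sup_r|F(r)|_1,\ \ \|F\|_\infty+\sqrt T\,[F]\Big).
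\end{equation}
If $y\in C^2(\overline\Omega)$ has zero normal derivative, then $E_ty\to y$ in $X$ as $t\to0$. For $\sigma=1$ this holds because $\Delta y$ is continuous, and for $\sigma<1$ it follows by subordination. It applies to $S_0$, $I_0$ and $Z=I_0g(I_0)$.

\textbf{Step 2.} Since $2\sigma>1$, we may take $\beta=1$ in \eqref{eq:apriori}. By \eqref{eq:feedback}, all reaction terms of the state and adjoint systems are then bounded in $C^{0,1}$, except for $\theta u_1S$ and $\theta u_1p$. As $|p|+u_1\le CT^2$ and $[p]+[u_1]\le C$, these two terms satisfy
\[
\|\theta u_1S\|_\infty\le CT^2,\quad[\theta u_1S]\le C,\qquad\|\theta u_1p\|_\infty\le CT^4,\quad[\theta u_1p]\le CT^2 .
\]
By \eqref{eq:K} we obtain, in $X$,
\[
S=S_0+o(1),\qquad I=I_0+o(1),\qquad K(\theta u_1p)=O(T^{5/2}).
\]
Duhamel's formula and \eqref{eq:E1} now give $|p|_1+|q|_1\le CT$, and a second application gives $|p|_1\le CT^2$. Using the first two bounds of \eqref{eq:K}, we find successively, in $X$,
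\begin{align*}
q&=K(\rho I)+O(T^{3/2})=\rho\tau I_0+o(T),\\
p&=K(g(I)q)+O(T^{5/2})=\tfrac12\rho\tau^2Z+o(T^2).
\end{align*}
Thus $z=\frac12\rho\tau^2W+o(T^2)$ in $X$. For small $T$, Lemma \ref{lem:state} gives $0\le z\le\sigma_1U_1$, so that $h(z)=z^2/(2\sigma_1)$. Integration in time proves \eqref{eq:limit}.

\textbf{Step 3.} Let $\theta$ minimize $V$ on $\Theta_m$. By \eqref{eq:bath}, $\chi_{\{\Psi>\mu\}}\le\theta\le\chi_{\{\Psi\ge\mu\}}$ for some $\mu$. It suffices to show that $\{\Psi=\mu\}$ is a null set.

In case (i), the distribution function of $W$ is strictly decreasing on $(\min W,\max W)$, because $\Omega$ is connected. Since $\Psi\to W^2$ uniformly and $\int\theta=m$, we have $\mu\to\ell^2$. For small $T$, the set $\{\Psi=\mu\}$ therefore lies in a fixed neighborhood of $\{W=\ell\}$ in which $|\nabla W^2|\ge c$. By \eqref{eq:limit}, $\nabla\Psi\ne0$ a.e.\ in this neighborhood. But $\nabla\Psi=0$ a.e.\ on $\{\Psi=\mu\}$, so this set is null.

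In case (ii), $|\nabla W^2|+|\Delta W^2|\ge c$ on $\overline\Omega$. By \eqref{eq:limit}, $|\nabla\Psi|+|\Delta\Psi|>0$ a.e.\ for $T\le T_0$, where $T_0$ does not depend on $m$. Since $\Psi\in H^2(\Omega)$, both $\nabla\Psi$ and $\Delta\Psi$ vanish a.e.\ on each level set. Hence all level sets are null.
\end{proof}

\section{The cost of a short boundary}\label{sec:per}

When there is no optimal region, the value $V_m$ can be approached only by regions with longer and longer boundaries. We determine the exact rate. Let $\Per(\omega)$ be the perimeter of $\omega$ relative to $\Omega$, and set
\[
V_m(L)=\inf\{V(\omega):\ |\omega|=m,\ \Per(\omega)\le L\}.
\]

\begin{theorem}\label{thm:per}
Assume (1)--(4). Let $0<\sigma<1$ and $0<m<|\Omega|$, and suppose that there is no optimal region of area $m$. Then there are $c,C>0$, depending on the data and on $m$, such that for all large $L$,
\[
cL^{-2\sigma}\le V_m(L)-V_m\le CL^{-2\sigma}.
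\]
In particular, this holds for every $m\in(0,|\Omega|)$ when $\sigma\le1/2$.
\end{theorem}

\begin{proof}
\textbf{Step 1. The upper bound.} Let $\theta$ minimize $V$ on $\Theta_m$, and let $\Phi$ be a switching function of $\theta$. By Theorem \ref{thm:eq}, $\Phi$ extends to a function in $H^{2\sigma}(\R^n)$. Divide $\R^n$ into cubes of side $\eps\le1$. Let $\Pi_0$ and $\Pi_1$ be the $L^2$ projections onto the functions that are, respectively, constant and affine on each cube. The Poincar\'e inequality and interpolation give
\begin{equation}\label{eq:proj}
\|y-\Pi_0y\|_{L^2}\le C\eps^\sigma\|y\|_{H^\sigma(\R^n)},\qquad\|\Phi-\Pi_1\Phi\|_{L^2}\le C\eps^{2\sigma}.
\end{equation}

For each cube $Q$ that meets $\Omega$, intersect $Q\cap\Omega$ with a half-space whose inner normal has the direction of $\nabla\Pi_1\Phi$, or any direction if this gradient is zero. Place the half-space so that the intersection has area $\int_{Q\cap\Omega}\theta$. The union $\omega$ of these pieces satisfies $|\omega|=m$ and $\Per(\omega)\le C/\eps$.

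Extend $\chi_\omega-\theta$ by zero outside $\Omega$. It has mean zero on each cube, so \eqref{eq:proj} and duality give $\|\chi_\omega-\theta\|_{-\sigma}\le C\eps^\sigma$. The bathtub principle on each cube gives $\la\Pi_1\Phi,\chi_\omega-\theta\ra\ge0$. By \eqref{eq:semiconc} and \eqref{eq:proj}, $V(\omega)\le V_m+C\eps^{2\sigma}$. We take $\eps=C/L$.

\textbf{Step 2. The gain from blurring a region.} Now let $\omega$ be any set of area $m$. Put $\chi=\chi_\omega$ and $G=V(\omega)-V_m$, and let $\Phi$ be a switching function of $\chi$. With $\chi_k=\la\chi,e_k\ra$, we claim that
\begin{equation}\label{eq:blur}
\mathcal E(s):=\sum_{k\ge1}(1-e^{-s\lambda_k})\lambda_k^{-\sigma}\chi_k^2\le C\big(G+s^{\sigma+\alpha/2}\big),\qquad s>0 .
\end{equation}
For $\lambda>0$ we have
\[
(1-e^{-s\lambda})\lambda^{-\sigma}=\int_0^\infty\lambda^2e^{-r\lambda}\pi_s(r)\,dr,\qquad\pi_s(r)=\frac{r^{1+\sigma}-(r-s)_+^{1+\sigma}}{\Gamma(2+\sigma)},
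\]
and $0\le\pi_s(r)\le Cr^\sigma\min(r,s)$. Put $B_r=-\Delta_NP_{r/2}$. By \eqref{eq:Phi},
\begin{align*}
\mathcal E(s)&=\int_0^\infty\|B_r\chi\|_0^2\,\pi_s(r)\,dr,\\
\la\Phi,(1-P_s)\chi\ra&=\int_0^\infty\la B_r(f-w\chi),B_r\chi\ra\,\pi_s(r)\,dr .
\end{align*}
The operator $B_r$ annihilates constants, and $f,w$ are bounded in $C^{0,\alpha}$. Hence \eqref{eq:mom} gives
\[
|B_r\chi|_0\le Cr^{-1},\qquad|B_rf|_0+|B_r(w\chi)-wB_r\chi|_0\le Cr^{\alpha/2-1}.
\]
Since $w\ge w_0$ and $\sigma+\alpha/2<1$, it follows that
\begin{align*}
\la\Phi,(1-P_s)\chi\ra&\le-w_0\mathcal E(s)+C\int_0^\infty r^{\sigma+\alpha/2-2}\min(r,s)\,dr\\
&\le-w_0\mathcal E(s)+Cs^{\sigma+\alpha/2}.
\end{align*}
For $0<\kappa\le1$, the function $\tilde\theta=\chi-\kappa(1-P_s)\chi$ belongs to $\Theta_m$, and $\|\tilde\theta-\chi\|_{-\sigma}^2\le\kappa^2\mathcal E(s)$. By \eqref{eq:semiconc},
\[
-G\le V(\tilde\theta)-V(\omega)\le-(\kappa w_0-C\kappa^2)\mathcal E(s)+Cs^{\sigma+\alpha/2}.
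\]
Fixing a small $\kappa$ proves \eqref{eq:blur}. On taking $s=1/\Lambda$, we obtain
\begin{equation}\label{eq:block}
\sum_{\Lambda<\lambda_k\le2\Lambda}\chi_k^2\le C\big(G\Lambda^\sigma+\Lambda^{-\alpha/2}\big),\qquad\Lambda\ge1 .
\end{equation}

\textbf{Step 3. High frequencies.} Suppose that $\Per(\omega)\le L$ with $L\ge1$. For $y\in C^\infty(\overline\Omega)$ and $s\le1$, \eqref{eq:gauss} gives
\[
\la y,(1-P_s)\chi\ra=\int_0^s\la\nabla y,\nabla P_r\chi\ra\,dr\le C\sqrt s\,\|\nabla y\|_{L^1}.
\]
Approximating $\chi$ strictly in $BV(\Omega)$, we get $\la\chi,(1-P_s)\chi\ra\le CL\sqrt s$. For $M\ge1$, the choice $s=(ML)^{-2}$ yields $\sum_{\lambda_k>(ML)^2}\chi_k^2\le C/M$. Summing \eqref{eq:block} over the dyadic blocks between $\Lambda$ and $(ML)^2$, we arrive at
\begin{equation}\label{eq:tail}
\sum_{\lambda_k>\Lambda}\chi_k^2\le C\big(M^{2\sigma}L^{2\sigma}G+\Lambda^{-\alpha/2}+M^{-1}\big),\qquad\Lambda,M\ge1 .
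\end{equation}

\textbf{Step 4. The lower bound.} If the lower bound fails, there are $L_j\to\infty$ and sets $\omega_j$ of area $m$ with $\Per(\omega_j)\le L_j$ and $L_j^{2\sigma}(V(\omega_j)-V_m)\to0$. In \eqref{eq:tail}, let first $j\to\infty$ and then $M\to\infty$. This gives
\[
\limsup_{j\to\infty}\sum_{\lambda_k>\Lambda}\la\chi_{\omega_j},e_k\ra^2\le C\Lambda^{-\alpha/2}\qquad\text{for every }\Lambda\ge1 .
\]
Hence a subsequence of $\chi_{\omega_j}$ converges strongly in $L^2(\Omega)$. Its limit is the characteristic function of a set $\omega$ of area $m$, and $V(\omega)=V_m$ by Theorem \ref{thm:rel}. This contradicts the hypothesis.
\end{proof}

\subsection*{Discussion}
Vaccinating at a point lowers the value of vaccinating nearby, which is the meaning of the term $-w\theta$ in \eqref{eq:Phi}. For $\sigma\le1/2$, this effect is so strong at short distances that no sharp border is optimal. Every optimal coverage then lies strictly between $0$ and $1$ on a set of positive area. The same is true for every $\sigma<1$ when only a small area can be served, and this includes the orders $0.55$ and $0.80$ used in \cite{Ahmad}.

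One can restore existence by minimizing $V(\omega)+\eps\Per(\omega)$ among sets of area $m$. Under the hypotheses of Theorem \ref{thm:per}, the perimeter $L_\eps$ of a minimizer satisfies $cL_\eps^{-2\sigma}+\eps L_\eps\le C\eps^{2\sigma/(1+2\sigma)}$ for small $\eps$. It is therefore of exact order $\eps^{-1/(1+2\sigma)}$.

Two cases remain open. For $\sigma>1/2$ and long horizons, we do not determine which areas admit an optimal region. We also do not treat discontinuous data, such as the piecewise constant initial densities in the simulations of \cite{Ahmad}, since Theorem \ref{thm:eq} uses the regularity of the data.

\end{document}
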